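# Optimal Smoothness and Decay of Radial Functions in the Barron Spectrum Space and Application to Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the radial functions in the Barron spectrum space $\mathcal B_{s,p}(\mathbb R^d)$ of Meng and Ming are, and how fast they decay. For $d\ge2$, $s\ge0$ and $1\le p\le2$, we find the largest $t$ for which they all belong to $W^{t,2}(\mathbb R^d)$, and the largest $\beta$ for which they are all $\mathcal O(|x|^{-\beta})$. For fixed $s$ and $p<2$, these exponents are $s+d/2-1/(2-p)+\mathcal O(1/d)$ and $d/p+\mathcal O(1)$. For fixed $s,p$ and large $d$, we evaluate the best constants up to a power of $d$, uniformly over all admissible $t,\beta\ge0$. As an application, for $s>0$ we identify the limits, as $d\to\infty$, of radial functions with norm $\mathcal O(d^s)$. They are the mixtures of Gaussians $e^{-\lambda|x|^2}$ whose mixing measure has a finite moment of order $s/2$ and vanishes below an explicit threshold $\lambda_p$.

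**AMS subject classifications:** 42B10, 42B35, 46E35, 41A63

**Key words:** Barron spectrum space, radial function, Sobolev space, Mellin transform, Gaussian network.

## 1 Introduction

Since the work of Barron [1], moments of the Fourier transform have served to describe functions that neural networks approximate at a dimension independent rate. For $s\ge0$ and $1\le p\le2$, the Barron spectrum space $\mathcal B_{s,p}(\mathbb R^d)$ of Meng and Ming [7] is the Banach space with norm
$$\|f\|_{\mathcal B_{s,p}}=\|f\|_{L^p(\mathbb R^d)}+\|f\|_{v_s},\qquad \|f\|_{v_s}=\int_{\mathbb R^d}\|\xi\|_{\ell_1}^s|\widehat f(\xi)|\,\mathrm d\xi,$$
where $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\mathrm dx$. They discovered that its radial subspace $\mathcal B^{\rm rad}_{s,p}$ may gain smoothness as the dimension grows. By [7, Theorem 5.1],
$$\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)\hookrightarrow W^{(s+d/p')/2,2}(\mathbb R^d),\qquad 1\le p<2d/(d+1).\tag{1.1}$$
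Their constant is roughly $(d/2\pi e)^{d/(4p')}$, and in [7, Remark 5.1] they infer that there is no such gain when $p=1$. They also prove the decay $f(x)=\mathcal O(|x|^{-(d-1)/2})$ in [7, Theorem 5.2].

Later work sharpened the Besov embeddings and the approximation bounds of [7]; see [5, 6]. It uses neither the $L^p$ condition nor symmetry, and to our knowledge the radial estimates have not been improved. For radial functions in classical spaces, we refer to [2, 11, 14].

We find exactly how far the two radial exponents can be improved. Put
$$\mu=s+\frac{d-1}2,\qquad \theta=\frac{d(2-p)}{d(2-p)+p},\qquad t_*=\mu\theta,\qquad \beta_*=\frac{(d-1)(\mu+1/2)}{p\mu+1}.$$
For $d\ge2$, $s\ge0$ and $1\le p\le2$, we prove that
$$\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)\hookrightarrow W^{t,2}(\mathbb R^d)\quad\text{if and only if}\quad t\le t_*,$$
and that the optimal decay is $|x|^{-\beta_*}$. The index in (1.1) is never optimal, and the decay exponent $(d-1)/2$ is optimal only for $p=2$. Contrary to the remark quoted above, the gain is largest when $p=1$, where $t_*=s+d/2-1+\mathcal O(1/d)$.

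We then determine the cost of each amount of smoothness or decay. For fixed $s,p$ and large $d$, Theorem 4.1 gives the best constants, up to a power of $d$, for all $0\le t\le t_*$ and $0\le\beta\le\beta_*$. In particular, if $p<2$, then the smoothness constant passes from exponentially small to exponentially large at $t=(c_p+o(1))d/\log d$, with an explicit $c_p>0$.

As an application, for $s>0$ we describe the limit of $\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)$, with its norm divided by $d^s$, as $d\to\infty$. It is a space of infinitely wide networks with units $e^{-\lambda|x|^2}$, and the available units are exactly those with
$$\lambda\ge\lambda_p:=\frac\pi e\,\frac{(2e/p)^{2-p}}{\Gamma(p/2)^2}.\tag{1.2}$$
This is an analog of Schoenberg's theorem [10], with a gap created by the $L^p$ norm.

For the constants we estimate the Mellin transform in a strip by harmonic measure, and we build the examples on the Mellin side. This method comes from OpenAI's work on the Cohn–Elkies bound and sign uncertainty [9, Chapter 1], in the $L^1$ setting. The value $\lambda_1=2$ corresponds to the radius $\sqrt d/\pi$ found there. The exponential rate in the case $p=1$, $s=t=0$ of Theorem 4.1 already appears in Edwin's work [3], and we claim no novelty for that case. A related problem for band-limited functions is solved in [4]. Here we solve the strip problem explicitly for every $p$ and combine it with new endpoint inequalities to reach the whole range of exponents.

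Sections 2 and 3 treat the smoothness and the decay. The constants are computed in Section 4, and Section 5 contains the application.

We close with the notation. Throughout, $d\ge2$, $s\ge0$, $1\le p\le2$, and $p'$ is the conjugate index. The letter $C$ denotes constants depending only on $p$ and $s$. We write
$$A\preceq B\quad\text{if}\quad A\le d^CB,\qquad\qquad A\approx B\quad\text{if}\quad A\preceq B\preceq A.$$
The constants implied by $\lesssim$ and $\sim$ may depend on $d$. The $L^q$ norm is $\|\cdot\|_q$, and $W^{t,2}$ is normed by $\|f\|_2+\||\xi|^t\widehat f\|_2$. The area of the unit sphere is $\omega$, and $\Lambda=d/(2\pi e)$. Thus $\omega\le34$ and $\omega\approx\Lambda^{-d/2}$.

Let $[f]_s=\int|\xi|^s|\widehat f|\,\mathrm d\xi$. For radial $f$ we write $f(x)=f_0(|x|)$ and $\widehat f(\xi)=F_0(|\xi|)$. Then $\|f\|_{v_s}=\kappa_d[f]_s$, where $\kappa_d\in[1,d^{s/2}]$ is the mean of $\|\vartheta\|_{\ell_1}^s$ over the unit sphere. The unit ball has volume less than $6$, so the Hölder and Hausdorff–Young inequalities give $[f]_0\le6\|f\|_p+[f]_s$. Hence every $f\in\mathcal B^{\rm rad}_{s,p}$ has a bounded continuous representative, given by
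$$f_0(r)=\int_{\mathbb R^d}\widehat f(\xi)\,j(2\pi r|\xi|)\,\mathrm d\xi,\tag{1.3}$$
where $j(u)$ is the mean of $e^{iu\vartheta_1}$ over the unit sphere.

## 2 The optimal smoothness of the radial functions

**Theorem 2.1.** *Let $t\ge0$. Then $\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)\subset W^{t,2}(\mathbb R^d)$ if and only if $t\le t_*$. If $p<2$, then every $f\in\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)$ satisfies*
$$\big\||\xi|^{t_*}\widehat f\big\|_2\preceq\omega^{-1/2}\|f\|_p^{1-\theta}[f]_s^\theta.\tag{2.1}$$

**Remark 2.1.** If $p<2d/(d+1)$, then $\theta>1/2$ and $\mu>s+d/p'$, so $t_*$ exceeds the index in (1.1). For fixed $s$ and $p<2$,
$$t_*=s+\frac d2-\frac1{2-p}+\mathcal O(1/d).$$
Conversely, $L^p\cap W^{t,2}\subset\mathcal B_{s,p}$ for $t>s+d/2$, by the Cauchy–Schwarz inequality. For radial functions in $L^p$, the Barron condition therefore lies between two Sobolev conditions whose orders differ by a bounded amount.

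**Remark 2.2.** Without symmetry the optimal index is only $s(1-p/2)$. The Hölder and Hausdorff–Young inequalities give $\||\xi|^{s(1-p/2)}\widehat f\|_2^2\le[f]_s^{2-p}\|f\|_p^p$. Larger indices are excluded by the functions $N^{-s}e^{2\pi iNx_1}\varphi(N^{-sp/d}x)$, with $0\neq\widehat\varphi\in C_c^\infty$ and $N\to\infty$.

The proof of Theorem 2.1 applies the following lemma to each frequency band.

**Lemma 2.1.** *Let $g\in L^p(\mathbb R^d)$ be radial with $\widehat g\in L^1(\mathbb R^d)$, and let $W(g)=\int|\xi|^{-(d-1)/2}|\widehat g|\,\mathrm d\xi$ be finite. Then*
$$|g(x)|\preceq\omega^{-1}W(g)|x|^{-(d-1)/2},\tag{2.2}$$
$$\|g\|_2^2\preceq\omega^{-1}W(g)^{2\theta}\|g\|_p^{2-2\theta}.\tag{2.3}$$

*Proof.* We have $\omega j(2\pi r)=2\pi r^{1-d/2}J_{d/2-1}(2\pi r)$ and $\sup_{u>0}\sqrt u\,|J_{d/2-1}(u)|\le Cd^{1/6}$; see [8] and [7, Lemma 5.2]. Together with (1.3), this gives
$$|g(x)|\le A|x|^{-(d-1)/2},\qquad A=Cd^{1/6}\omega^{-1}W(g).$$
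Splitting the integral at $|x|=R$, we get
$$\|g\|_2^2\le\omega A^2R+\big(AR^{-(d-1)/2}\big)^{2-p}\|g\|_p^p.$$
For $g\neq0$, the two terms agree when $R=(\omega^{-1/p}\|g\|_p/A)^{2-2\theta}$. Their sum is then $2\omega^{-1}(\omega A)^{2\theta}(\omega^{1/p'}\|g\|_p)^{2-2\theta}$, and (2.3) follows. □

One family of functions will show that both $t_*$ and $\beta_*$ are optimal.

**Example 2.1.** Fix $\phi\in C_c^\infty(-1/2,1/2)$ with $\phi(0)=1$, and let $u_L(x)=\phi(L(|x|-1))$ for $L\ge1$. The function $\Delta^nu_L$ is radial, has size $\mathcal O(L^{2n})$, and is supported in a shell of width $1/L$. Applying (2.2) to its Fourier transform, and to that of $u_L$, we obtain for each fixed $n$
$$|\widehat u_L(\xi)|\lesssim L^{-1}|\xi|^{-(d-1)/2}\min(1,L/|\xi|)^{2n}.$$
Since $d/p-(d-1)/2=1/(2-2\theta)$, it follows that
$$\|u_L\|_p\sim L^{-1/p},\qquad [u_L]_s\lesssim L^\mu,\qquad \|L\widehat u_L\|_p\lesssim L^{1/(2-2\theta)}.\tag{2.4}$$

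*Proof of Theorem 2.1.* Every $f\in\mathcal B^{\rm rad}_{s,p}$ lies in $L^p\cap L^\infty\subset L^2$, and $t_*=0$ when $p=2$. For the sufficiency it is thus enough to prove (2.1).

Let $k=\lceil\mu/2\rceil+1$ and $\psi(r)=r^{2k}e^{-r^2}$. For $N>0$, define $f_N$ by $\widehat f_N=\psi(|\xi|/N)\widehat f$. The multiplier $|\xi|^2e^{-|\xi|^2}$ has kernel $(d/2-\pi^2|x|^2)\pi^{d/2}e^{-\pi^2|x|^2}$, whose $L^1$ norm is at most $d$. As $\psi(r)=k^k\big((r^2/k)e^{-r^2/k}\big)^k$, we obtain
$$\|f_N\|_p\le(kd)^k\|f\|_p.\tag{2.5}$$
Next, let
$$w(N):=N^\mu W(f_N)=\int(|\xi|/N)^{2k-\mu}e^{-|\xi|^2/N^2}|\xi|^s|\widehat f|\,\mathrm d\xi.$$
Because $2\le2k-\mu<4$, the norm of $w$ in $L^q(\mathrm dN/N)$ is at most $[f]_s$ for $q=1,\infty$, and hence for all $q\ge1$.

The integral $\int_0^\infty\psi(r)^2r^{-2t_*}\mathrm dr/r$ is at least $e^{-8}\log2$. Plancherel's theorem and (2.3) therefore yield
$$\big\||\xi|^{t_*}\widehat f\big\|_2^2\le C\int_0^\infty N^{2t_*}\|f_N\|_2^2\frac{\mathrm dN}N\preceq\omega^{-1}\int_0^\infty w(N)^{2\theta}\|f_N\|_p^{2-2\theta}\frac{\mathrm dN}N.\tag{2.6}$$
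If $\theta\ge1/2$, we insert (2.5) and take $q=2\theta$. Since $k(1-\theta)\le C$, we have $(kd)^{k(2-2\theta)}\preceq1$, and (2.1) follows.

If $\theta<1/2$, then $p>1$ and $d<p/(2-p)$, so constants may depend on $d$. Minkowski's inequality and the $L^p$ bound for the square function of a Schwartz kernel with mean zero [12, Chapter I] give
$$\Big(\int_0^\infty\|f_N\|_p^2\frac{\mathrm dN}N\Big)^{1/2}\le\Big\|\Big(\int_0^\infty|f_N|^2\frac{\mathrm dN}N\Big)^{1/2}\Big\|_p\lesssim\|f\|_p.$$
Now (2.1) follows from (2.6) by Hölder's inequality with exponents $1/\theta$ and $1/(1-\theta)$.

For the necessity, take $N\ge1$, $L=N^{(2-2\theta)(s+d/p)}$ and $f(x)=N^{-s}L\widehat u_L(Nx)$. Then $\widehat f(\xi)=N^{-s-d}Lu_L(\xi/N)$, so $[f]_s\sim1$. By (2.4), $\|f\|_p\lesssim1$. On the other hand,
$$\big\||\xi|^t\widehat f\big\|_2\sim N^{t-s-d/2}L^{1/2}=N^{t-t_*}.$$
This is unbounded if $t>t_*$, and the closed graph theorem excludes the inclusion. □

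## 3 The optimal decay of the radial functions

**Theorem 3.1.** *Let $\eta=1/(p\mu+1)$. Every $f\in\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)$ satisfies*
$$\sup_x|x|^{\beta_*}|f(x)|\preceq\omega^{-1/p}\|f\|_p^{1-\eta}[f]_s^\eta.\tag{3.1}$$
*For each $\beta>\beta_*$, there is $f\in\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)$ such that $|x|^\beta f$ is unbounded.*

Note that $(d-1)/2\le\beta_*\le(d-1)/p$, with strict inequalities when $p<2$, and that $\beta_*=d/p+\mathcal O(1)$.

The proof rests on the fact that $f_0$ has $\mu$ derivatives away from the origin. We express this through polynomial approximation.

**Lemma 3.1.** *Let $f\in\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)$, $k=\lceil\mu\rceil$ and $I=[R,R+\delta]$ with $R,\delta>0$. There is a polynomial $P$ of degree less than $k$ such that*
$$\|f_0-P\|_{L^\infty(I)}\le E:=d^{Cd}R^{-(d-1)/2}\delta^\mu[f]_s.$$

*Proof.* We first show that
$$|j^{(n)}(u)|\le d^{Cd}u^{-(d-1)/2},\qquad u>0,\quad0\le n\le k.\tag{3.2}$$
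For $u\le1$ this follows from $|j^{(n)}|\le1$. For $u\ge1$, write
$$j^{(n)}(u)=b_d\int_{-1}^1(iw)^ne^{iuw}(1-w^2)^{(d-3)/2}\mathrm dw,\qquad 0<b_d\le\sqrt d.$$
Moving the path to the rays $\pm1+iy$, $y>0$, we get
$$|j^{(n)}(u)|\le2\sqrt d\int_0^\infty e^{-uy}y^{(d-3)/2}(2+y)^{n+d}\mathrm dy.$$
The substitution $y\mapsto y/u$ gives (3.2).

If $2\pi\rho\delta\le1$, let $P_\rho$ be the Taylor polynomial of degree $k-1$ of $r\mapsto j(2\pi\rho r)$ at $R$. Otherwise let $P_\rho=0$. In both cases (3.2) implies
$$|j(2\pi\rho r)-P_\rho(r)|\le d^{Cd}(2\pi\rho R)^{-(d-1)/2}(2\pi\rho\delta)^\mu,\qquad r\in I.$$
By (1.3), the polynomial $P=\int\widehat f(\xi)P_{|\xi|}\,\mathrm d\xi$ has the required property. □

*Proof of Theorem 3.1.* Expansion in Legendre polynomials gives $\|P\|_{L^\infty(I)}\le k^2\delta^{-1}\|P\|_{L^1(I)}$, because $\sum_{n<k}(2n+1)=k^2$. Also $\omega R^{d-1}\int_I|f_0|^p\le\|f\|_p^p$. Hence
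$$|f_0(R)|\le(1+k^2)E+k^2(\omega R^{d-1}\delta)^{-1/p}\|f\|_p.$$
For $f\neq0$, choose $\delta$ so that $E=(\omega R^{d-1}\delta)^{-1/p}\|f\|_p$. Since $(1-\eta)/p=\mu\eta$, we obtain
$$|f_0(R)|\le3k^2R^{-\beta_*}\big(\omega^{-1/p}\|f\|_p\big)^{1-\eta}\big(d^{Cd}[f]_s\big)^\eta.$$
This proves (3.1), as $d\eta\le2$.

For the optimality, take $R\ge1$, $L=R^{(ps+d)\eta}$ and $f(x)=R^sL^{-\mu}u_L(x/R)$. By (2.4), $\|f\|_{\mathcal B_{s,p}}\lesssim1$, while $f_0(R)=R^sL^{-\mu}=R^{-\beta_*}$. The uniform boundedness principle finishes the proof. □

## 4 The embedding constants in high dimension

From now on $p$ and $s$ are fixed, and $d$ is sufficiently large in terms of them. Define
$$S_d(t)=\sup\big\||\xi|^t\widehat f\big\|_2,\qquad D_d(\beta)=\sup\big\||x|^\beta f\big\|_\infty,$$
where $f$ ranges over the unit ball of $\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)$.

Both constants are governed by the function
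$$\ell(v)=\log\left[\Big(\frac{2e}p\Big)^{2-p}\frac{\Gamma(1+\frac v2)\Gamma(1-\frac v2)}{\Gamma(\frac{p+v}2)\Gamma(\frac{p-v}2)}\right],\qquad|\operatorname{Re}v|<p,$$
where the logarithm is holomorphic and is real on the real axis. Set
$$\Phi(\zeta)=-\frac1p\int_0^{p(1-\zeta)}\ell(v)\,\mathrm dv,\qquad h(\zeta)=\zeta\log\zeta-(1-\zeta)\log(1-\zeta),\qquad\Psi=\Phi-h.$$
The function $\Phi$ is holomorphic for $0<\operatorname{Re}\zeta<2$, and $h$ is continuous for $0\le\operatorname{Re}\zeta\le1$. We abbreviate $a=1/p'$.

**Theorem 4.1.** *Uniformly for $0\le t\le t_*$ and $0\le\beta\le\beta_*$,*
$$S_d(t)\approx\mathcal S(t):=\Big(\frac d{2\pi e}\Big)^{t/2}\exp\Big[\frac d2\,\Phi\Big(\frac12+\frac td\Big)\Big],$$
$$D_d(\beta)\approx\mathcal D(\beta):=\Big(\frac d{2\pi e}\Big)^{\beta/2}\exp\Big[\frac d2\,\Psi\Big(1-\frac\beta d\Big)\Big].$$

For $p<2$ we shall see that $\Phi<0$ on $(a,1)$. Thus, when $p>1$, the superexponential growth of the constant in (1.1) cannot be avoided, although the value found in [7] is too large by an exponential factor. The theorem also tells us how many derivatives are free of the curse of dimensionality.

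**Corollary 4.1.** *Let $p<2$, $c_p=-\Phi(1/2)>0$ and $\varepsilon>0$. As $d\to\infty$, $S_d(t)$ is exponentially small for $0\le t\le(c_p-\varepsilon)d/\log d$, and at least exponentially large for $t\ge(c_p+\varepsilon)d/\log d$.*

*Proof.* Since $\Phi$ is Lipschitz on $[1/2,3/2]$, Theorem 4.1 gives
$$2\log S_d(t)=t(\log d+\mathcal O(1))-c_pd+\mathcal O(\log d),\qquad 0\le t\le t_*.$$
For $t>t_*$ we have $S_d(t)=\infty$. □

**Example 4.1.** For $p=1$, the reflection formula gives $\ell(v)=1+\log(v\cot\frac{\pi v}2)$. Hence $c_1=2\mathcal G/\pi-\frac12\log2=0.2365\ldots$, where $\mathcal G$ is Catalan's constant. For $p=2$ we have $\Phi=0$.

We prepare the proof with three lemmas. The first identifies the Dirichlet problem that $\operatorname{Re}\Phi$ solves.

**Lemma 4.1.** *The functions $\Phi$ and $\Psi$ extend continuously to $a\le\operatorname{Re}\zeta\le1$, and the following statements hold.*

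(i) *$\operatorname{Re}\Phi(1+iy)=0$ and $\operatorname{Re}\Psi(a+iy)=0$ for all real $y$.*

(ii) *$|\operatorname{Re}\Phi'(\sigma+iy)|\le C\log(2+|y|)$ for $1/2\le\sigma\le3/2$, and $\Psi'(\sigma)=-\log(1-\sigma)+\mathcal O(1)$ for $a\le\sigma<1$.*

(iii) *$\operatorname{Re}\Phi(\sigma+iy)\le\Phi(\sigma)$ and $\operatorname{Re}\Psi(\sigma+iy)\le\Psi(\sigma)$ for $a\le\sigma\le1$. If $p<2$, then $\Phi<0$ on $(a,1)$.*

(iv) *There is $C_0=C_0(p)\ge1$ such that*
$$\int_{\mathbb R}e^{d\operatorname{Re}\Phi(\sigma+iy)}\mathrm dy\le Ce^{d\Phi(\sigma)}\qquad\text{if }p<2\text{ and }\tfrac12\le\sigma\le1-\tfrac{C_0}d,$$
$$\int_{\mathbb R}e^{\frac d2\operatorname{Re}\Psi(\sigma+iy)}\mathrm dy\le Ce^{\frac d2\Psi(\sigma)}\qquad\text{if }a+\tfrac{C_0}d\le\sigma\le1.$$

*Proof.* Put $v=p(1-\zeta)$. Then $\Phi'(\zeta)=\ell(v)$ and $h'(\zeta)=2+\log(v(p-v)/p^2)$, so
$$e^{\Psi'(\zeta)}=\Big(\frac p{2e}\Big)^p\frac{\Gamma(\frac v2)\Gamma(\frac{2-v}2)}{\Gamma(\frac{p+v}2)\Gamma(\frac{p+2-v}2)}.\tag{4.1}$$
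The right side is holomorphic and has no zeros for $0<\operatorname{Re}v<2$. Thus $\Psi$ extends holomorphically across the line $\operatorname{Re}\zeta=a$, which is $\operatorname{Re}v=1$. This proves the continuity.

By Stirling's formula, as $|y|\to\infty$,
$$\operatorname{Re}\Phi'(\sigma+iy)=(2-p)\log(e|y|)+o(1),\qquad\operatorname{Re}h'(\sigma+iy)=2\log(e|y|)+o(1),\tag{4.2}$$
uniformly in $\sigma$. Statement (ii) follows from (4.1) and (4.2).

The function $\ell$ is even, hence real on the imaginary axis. This gives $\operatorname{Re}\Phi(1+iy)=0$. On $\operatorname{Re}v=1$ we have $2-v=\bar v$, so (4.1) is positive. Since $\Psi'(a)$ is real, $\Psi'$ is real on this line, and $\operatorname{Re}\Psi(a+iy)$ is constant. Now $\operatorname{Re}h(1/2+iy)=0$. Integrating (4.2) horizontally, from $1$ and from $1/2$ respectively, we find that both $\operatorname{Re}\Phi(a+iy)$ and $\operatorname{Re}h(a+iy)$ equal
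$$-(2/p-1)\log(e|y|)+o(1).$$
The constant is therefore zero, and (i) is proved.

The harmonic functions $\operatorname{Re}\Phi$ and $\operatorname{Re}\Psi$ grow at most logarithmically in the strip $a\le\sigma\le1$. By (i), they are the Poisson integrals of $\operatorname{Re}h(a+iy)$ on the left edge and of $-\operatorname{Re}h(1+iy)$ on the right edge, respectively. Both boundary functions are even and nonincreasing in $|y|$, because
$$\partial_y\operatorname{Re}h(\sigma+iy)=\arg(1-\sigma+iy)-\arg(\sigma+iy).$$
The Poisson kernels of a strip are also even and decreasing in $|y|$. A convolution of two such functions is largest at the origin, which gives the inequalities in (iii). Moreover, $h(a)\le0$, since $h$ is convex on $[0,1/2]$ and vanishes at both ends. For $p<2$, the boundary values of $\operatorname{Re}\Phi$ are thus nonpositive and not identically zero. Hence $\Phi<0$ on $(a,1)$.

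Finally, by (4.2) and (ii), there is $Y=Y(p)\ge1$ such that for $|y|\ge Y$,
$$\operatorname{Re}\Phi'(\tau+iy)-\Phi'(\tau)\ge\tfrac{2-p}2\log|y|\qquad(\tfrac12\le\tau\le1),$$
$$\operatorname{Re}\Psi'(\tau+iy)-\Psi'(\tau)\le-\tfrac12\log|y|\qquad(a\le\tau<1).$$
Integrate the first inequality over $[\sigma,1]$ and the second over $[a,\sigma]$, and use (i). If $C_0$ is large, each integrand in (iv) is at most $|y|^{-2}$ times its value at $y=0$ whenever $|y|\ge Y$. For $|y|\le Y$ we use (iii). □

We now pass to the Mellin transform. For $z=c+iy$ and radial $f$, let
$$M(z)=\int_{\mathbb R^d}\widehat f(\xi)|\xi|^{z-d}\mathrm d\xi,\qquad m(z)=\int_{\mathbb R^d}f(x)|x|^{-z}\mathrm dx.$$
These are one-dimensional Fourier transforms in the variable $\log r$. For Schwartz $f$ and $0<c<d$, inversion and Plancherel's theorem read
$$F_0(r)=\frac1{2\pi\omega}\int_{\mathbb R}M(z)r^{-z}\mathrm dy,\qquad f_0(r)=\frac1{2\pi\omega}\int_{\mathbb R}m(z)r^{z-d}\mathrm dy,\tag{4.3}$$
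$$\big\||\xi|^{c-d/2}\widehat f\big\|_2^2=\frac1{2\pi\omega}\int_{\mathbb R}|M(z)|^2\mathrm dy.\tag{4.4}$$
For $0<c<d$, the Fourier transform of $|x|^{z-d}$ is $\gamma(z)|\xi|^{-z}$, where $\gamma(z)=\pi^{d/2-z}\Gamma(\frac z2)/\Gamma(\frac{d-z}2)$; see [13, Chapter IV, §4]. Hence $M=\gamma m$, that is,
$$zM(z)=(d-z)G(z)m(z),\qquad G(z):=\pi^{d/2-z}\frac{\Gamma(1+\frac z2)}{\Gamma(1+\frac{d-z}2)}.\tag{4.5}$$

We compare $M$ with
$$U(z)=\Lambda^{(z-d)/2}\exp\Big[\frac d2\Phi(z/d)\Big].$$
For $\operatorname{Re}w\ge0$, Stirling's formula shows that $|\Gamma(1+w)|$ lies between absolute multiples of $(1+|w|)^{1/2}e^{\operatorname{Re}(w\log w-w)}$. Thus $|G(z)|\approx\Lambda^{c-d/2}e^{\frac d2\operatorname{Re}h(z/d)}$ for $0\le c\le d$, uniformly in $y$, and
$$|U(z)/G(z)|\approx\Lambda^{-c/2}e^{\frac d2\operatorname{Re}\Psi(z/d)},\qquad ad\le c\le d.\tag{4.6}$$
By Lemma 4.1(i) and (ii), we also have
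$$|U(z)|\le\Lambda^{(c-d)/2}(2+|y|)^C,\qquad|c-d|\le s+4.\tag{4.7}$$
The same two statements give
$$\mathcal S(d/2)\approx\omega^{-1/2},\qquad\mathcal D(d/p)\approx\omega^{-1/p},\qquad\mathcal D(0)=1.\tag{4.8}$$
They also show that a bounded shift of the argument changes $\mathcal S$ on $[0,d/2+s]$, and $\mathcal D$ on $[0,d/p]$, by at most a power of $d$. We use this without further comment.

**Lemma 4.2.** *If $f\in\mathcal B^{\rm rad}_{0,p}(\mathbb R^d)$ and $ad+1\le c\le d$, then*
$$|M(z)|\preceq|U(z)|\big(\|f\|_p+[f]_0\big).$$

*Proof.* Multiplication and convolution by Gaussians show that radial Schwartz functions are dense in $\mathcal B^{\rm rad}_{0,p}$. The functional $f\mapsto M(z)$ is continuous on this space, because $|\xi|^{c-d}\in L^p+L^\infty$. So we may assume that $f$ is Schwartz.

The function $zM(z)=-\omega\int_0^\infty F_0'(r)r^z\mathrm dr$ decays faster than any power of $|y|$, uniformly for $0\le c\le d$. The function $1/U$ grows at most polynomially for $ad\le c\le d$. Hence
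$$Q(z)=\frac{zM(z)}{(z+1)U(z)}$$
is bounded and continuous on the latter strip, and holomorphic inside it.

On the right edge, $|U|=1$ and $|Q|\le[f]_0$. On the left edge, (4.5), (4.6) and Lemma 4.1(i) give $|Q|\preceq\omega^{-a}|m|$. There
$$m(ad+iy)=\omega\int_{\mathbb R}f_0(e^u)e^{ud/p}e^{-iuy}\mathrm du.$$
By the Hausdorff–Young inequality, this function of $y$ has $L^{p'}$ norm at most $(2\pi\omega)^a\|f\|_p$. Therefore $\|Q(ad+i\,\cdot)\|_{p'}\preceq\|f\|_p$.

Represent $Q(z)$ as the Poisson integral of its boundary values. Both kernels are positive and have mass at most one. The left kernel is dominated by that of the half-plane $c>ad$, so it is bounded by $1/\pi$ when $c\ge ad+1$. Its $L^p$ norm is then at most one, and Hölder's inequality completes the proof. □

The next lemma produces functions that nearly attain this bound.

**Lemma 4.3.** *Let $X$ be entire and decay faster than any power of $|y|$, uniformly on each vertical strip. Put*
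$$M(z)=U(z+2)X(z),\qquad m(z)=\frac{z(z+2)}{4\pi^2}\,\frac{U(z+2)}{G(z+2)}X(z),$$
*and $I(c)=\int(1+y^2)|X(c+iy)|\,\mathrm dy$. There is $f\in\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)$ for which the first formula in (4.3) holds when $d/2\le c\le d+s+2$, and the second when $ad-1\le c\le d-2$. Moreover,*
$$r^\beta|f_0(r)|\preceq\mathcal D(\beta-2)\,I(d-\beta),\qquad2\le\beta\le d/p+1,\tag{4.9}$$
$$\|f\|_p\preceq I(ad-1)+I(ad+1).\tag{4.10}$$

*Proof.* Define $F_0$ and $f_0$ by (4.3). By Cauchy's theorem, they do not depend on $c$ in the stated ranges. The recurrence for $\Gamma$ gives $M=\gamma m$. Take $c=d/2$ in both formulas, test against a Schwartz function, and apply Fubini's theorem. This shows that $F_0(|\xi|)$ is the Fourier transform of $f(x)=f_0(|x|)$.

The estimate (4.9) follows from (4.3) with $c=d-\beta$, together with (4.6) and Lemma 4.1(iii). Taking $\beta=d/p\pm1$ and using (4.8), we get
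$$|f_0(r)|\preceq\omega^{-1/p}r^{-d/p}\min(r,1/r)\big(I(ad-1)+I(ad+1)\big),$$
which implies (4.10). In the same way, the first formula in (4.3) yields
$$[f]_s\le\sum_{\pm}\int_{\mathbb R}|M(d+s\pm1+iy)|\,\mathrm dy,\tag{4.11}$$
and this is finite by (4.7). □

*Proof of Theorem 4.1.* (i) *Upper bounds.* If $p=2$, then $t_*=0$ and $S_d(0)\le1=\mathcal S(0)$. If $p<2$ and $0\le t\le d/2-C_0$, then (4.4), Lemma 4.2 and Lemma 4.1(iv) give
$$\big\||\xi|^t\widehat f\big\|_2\preceq\omega^{-1/2}U(d/2+t)\big(\|f\|_p+[f]_0\big)\approx\mathcal S(t)\big(\|f\|_p+[f]_0\big)$$
for radial Schwartz $f$. By density and Fatou's lemma, $S_d(t)\preceq\mathcal S(t)$. If $d/2-C_0<t\le t_*$, then $|t-d/2|\le C$. In this case (2.1) and (4.8) give
$$S_d(t)\le S_d(d/2-C_0)+S_d(t_*)\preceq\omega^{-1/2}\approx\mathcal S(t).$$

Next let $1\le\beta\le d/p-C_0$ and $c=d-\beta$. Then $|z|\le(d+1)|d-z|$. By (4.5), Lemma 4.2 and (4.6), a radial Schwartz function satisfies
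$$|m(z)|\preceq\Lambda^{-c/2}e^{\frac d2\operatorname{Re}\Psi(z/d)}\big(\|f\|_p+[f]_0\big).$$
Inserting this in (4.3), and using Lemma 4.1(iv) and density, we obtain $D_d(\beta)\preceq\mathcal D(\beta)$. For $0\le\beta\le1$ we have $D_d(\beta)\le D_d(0)+D_d(1)\preceq1\approx\mathcal D(\beta)$. For $d/p-C_0<\beta\le\beta_*$, (3.1) and (4.8) give
$$D_d(\beta)\le D_d(d/p-C_0)+D_d(\beta_*)\preceq\omega^{-1/p}\approx\mathcal D(\beta).$$

(ii) *Lower bounds.* Let $f$ be given by Lemma 4.3 with $X(z)=e^{(z/d)^2}$. By (4.10), (4.11) and (4.7), $\|f\|_{\mathcal B_{s,p}}\preceq1$.

Let $c=d/2+t\in[d/2,d+s]$. We have $|U'/U|\le C\log d$ on the rectangle $d/2\le\operatorname{Re}z\le d+s+2$, $|y|\le1$. Hence $|M(c+iy)|\approx U(c)$ for $|y|\le1$. Plancherel's formula (4.4) now gives
$$\big\||\xi|^t\widehat f\big\|_2\succeq\omega^{-1/2}U(c)\approx\mathcal S(t).$$

For $3\le\beta\le\beta_*$, apply (4.9) with $\beta\pm1$ to get
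$$r^\beta|f_0(r)|\preceq\mathcal D(\beta)\min(r,1/r).$$
On the other hand, $d-\beta\ge1$, so Fourier inversion and (4.6) give
$$\int_0^\infty r^\beta|f_0(r)|\frac{\mathrm dr}r\ge\omega^{-1}|m(d-\beta)|\succeq\mathcal D(\beta).$$
If $K=K(p,s)$ is large, at least half of this integral comes from $[d^{-K},d^K]$. This interval has measure $2K\log d$ with respect to $\mathrm dr/r$. Thus $\sup_rr^\beta|f_0(r)|\succeq\mathcal D(\beta)$.

For $0\le\beta\le3$ we have $\mathcal D(\beta)\approx1$. It suffices to evaluate $e^{-\pi|x|^2}$ at $|x|=1$, since its norm is at most $d^C$. □

## 5 Application to Gaussian networks

In this section $s>0$. Let $\mathcal N_{s,p}$ consist of the infinitely wide networks with centered Gaussian units
$$\varphi(r)=\int_{[\lambda_p,\infty)}e^{-\lambda r^2}\mathrm d\nu(\lambda),\qquad\|\varphi\|_{\mathcal N_{s,p}}:=\pi^{-3s/2}\int\lambda^{s/2}\mathrm d|\nu|<\infty.$$
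Here $\lambda_p=(\pi/e)e^{\ell(0)}$ is the number in (1.2). The complex measure $\nu$ is determined by $\varphi$, by the uniqueness theorem for the Laplace transform.

**Theorem 5.1.** *Let $s>0$ and $1\le p\le2$.*

(i) *Suppose that $f_d\in\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)$ and $d^{-s}\|f_d\|_{\mathcal B_{s,p}}\to A<\infty$ along a sequence of dimensions tending to infinity. Then the profiles $(f_d)_0$ converge pointwise, along a subsequence, to some $\varphi\in\mathcal N_{s,p}$ with $\|\varphi\|_{\mathcal N_{s,p}}\le A$.*

(ii) *For every $\varphi\in\mathcal N_{s,p}$ there are $f_d\in\mathcal B^{\rm rad}_{s,p}(\mathbb R^d)$ such that $(f_d)_0\to\varphi$ pointwise, $\|f_d\|_p\to0$ and $d^{-s}\|f_d\|_{\mathcal B_{s,p}}\to\|\varphi\|_{\mathcal N_{s,p}}$.*

**Remark 5.1.** Take $p=1$. The $L^1$ norm of $e^{-\lambda|x|^2}$ is exponentially large in $d$ whenever $\lambda<\pi$. Nevertheless, its profile is a limit of profiles of functions with norm $\mathcal O(d^s)$ if $2\le\lambda<\pi$. It is not such a limit if $\lambda<2$.

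*Proof of Theorem 5.1.* Given $f_d$, let $\nu_d$ be the image of $\widehat f_d\,\mathrm d\xi$ under $\xi\mapsto\lambda=2\pi^2|\xi|^2/d$. If $\vartheta$ is uniform on the sphere, then $\|\vartheta\|_{\ell_1}/\sqrt d$ is bounded by one and tends to $\sqrt{2/\pi}$ in probability. Together with (1.3), this gives
$$d^{-s}\|f_d\|_{v_s}=(1+o(1))\pi^{-3s/2}\int\lambda^{s/2}\mathrm d|\nu_d|,\qquad(f_d)_0(r)=\int j(\sqrt{2d\lambda}\,r)\,\mathrm d\nu_d.\tag{5.1}$$
Since $\sqrt d\,\vartheta_1$ tends to a standard Gaussian in law, $j(\sqrt{2d\lambda}\,r)\to e^{-\lambda r^2}$ locally uniformly. Also $|j|\le1$. Hence the profiles tend to $\int e^{-\lambda r^2}\mathrm d\nu$ whenever $\nu_d\to\nu$ weakly and $\int(1+\lambda^{s/2})\mathrm d|\nu_d|$ stays bounded. We write
$$T_d(w)=\int\lambda^w\mathrm d\nu_d=(2\pi^2/d)^wM(d+2w),$$
where $M$ is the transform associated with $f_d$.

(i) The ball $\{2\pi^2|\xi|^2\le d\}$ has volume at most $(e/\pi)^{d/2}$. Therefore
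$$|\nu_d|([0,1])\le(e/\pi)^{d/(2p)}\|f_d\|_p\to0.$$
By (5.1), the measures $|\nu_d|$ are bounded and tight. A subsequence of $\nu_d$ converges weakly to a measure $\nu$ on $[1,\infty)$, and $\pi^{-3s/2}\int\lambda^{s/2}\mathrm d|\nu|\le A$ by lower semicontinuity. It remains to show that $\nu$ vanishes on $(0,\lambda_p)$.

Let $0<\lambda'<\lambda''<\lambda_p$. Since $\Phi(1)=0$ and $\Phi'(1)=\ell(0)$, we can fix $\varepsilon\in(0,1/8)$ such that
$$(\pi/e)^{-\varepsilon}e^{\Phi(1-2\varepsilon)/2}\le(\lambda'')^{-\varepsilon}.$$
Lemma 4.2 and Lemma 4.1(iii) then give $|T_d(-w)|\preceq(A+1)(\lambda'')^{-\varepsilon d}$ on the line $w=\varepsilon d+iy$, for large $d$.

For $\chi\in C_c^\infty(0,\lambda')$, put $\widetilde\chi(w)=\int\chi(\lambda)\lambda^{w-1}\mathrm d\lambda$. Two integrations by parts in $\log\lambda$ give $|\widetilde\chi(w)|\le C_\chi(\lambda')^{\varepsilon d}|w|^{-2}$ on the same line. By Mellin inversion,
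$$\Big|\int\chi\,\mathrm d\nu_d\Big|=\frac1{2\pi}\Big|\int_{\mathbb R}\widetilde\chi(w)T_d(-w)\,\mathrm dy\Big|\preceq C_\chi(A+1)(\lambda'/\lambda'')^{\varepsilon d}.$$
Thus $\int\chi\,\mathrm d\nu=0$, and (i) follows.

(ii) Assume first that $\mathrm d\nu=\chi\,\mathrm d\lambda$ with $\chi\in C_c^\infty(\lambda_p,\infty)$. Let $T(w)=\int\lambda^w\chi\,\mathrm d\lambda$, and take $f_d$ from Lemma 4.3 with
$$X(z)=\frac1{U(d+2)}\int(\lambda/\lambda_p)^{(z-d)/2}\chi(\lambda)\,\mathrm d\lambda.$$
We have $U(d+2)\approx1$, and $\lambda/\lambda_p\ge b$ on the support of $\chi$ for some $b>1$. Four integrations by parts in $\log\lambda$ show that $I(ad\pm1)\preceq C_\chi b^{-d/(2p)}$. Hence $\|f_d\|_p\to0$ by (4.10).

For each fixed $w$,
$$T_d(w)=\Big(\frac\pi{e\lambda_p}\Big)^w\exp\Big[\frac d2\Phi\Big(1+\frac{2w+2}d\Big)-\frac d2\Phi\Big(1+\frac2d\Big)\Big]T(w)\longrightarrow T(w).$$
On the lines $\operatorname{Re}w=-1$ and $\operatorname{Re}w=s/2+1$, (4.7) bounds $|T_d(w)|$ by $C(2+|w|)^C|T(w)|$. This majorant is integrable and independent of $d$. By dominated convergence and (4.3), the density $\chi_d$ of $\nu_d$ satisfies
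$$|\chi_d(\lambda)-\chi(\lambda)|\le o(1)\min(1,\lambda^{-2-s/2}).$$
We have proved that
$$\|f_d\|_p+\int(1+\lambda^{s/2})|\chi_d-\chi|\,\mathrm d\lambda\to0.\tag{5.2}$$

For a general $\nu$, restrict it to $[\lambda_p,n]$ and convolve with a smooth probability density supported in $[1/n,2/n]$. This produces $\chi^{(n)}\in C_c^\infty(\lambda_p,\infty)$ that converge weakly to $\nu$ and satisfy
$$\limsup_{n\to\infty}\int\lambda^{s/2}|\chi^{(n)}|\,\mathrm d\lambda\le\int\lambda^{s/2}\mathrm d|\nu|.$$
Choose $n=n(d)\to\infty$ so slowly that, for large $d$, the quantity in (5.2) for $\chi^{(n)}$ is at most $1/n$. Then $(f_d)_0\to\varphi$ and $\|f_d\|_p\to0$. By (5.1), $\limsup d^{-s}\|f_d\|_{\mathcal B_{s,p}}\le\|\varphi\|_{\mathcal N_{s,p}}$. Part (i) gives the matching lower limit. □

The theorem determines the pointwise size of the radial unit ball at each fixed distance from the origin.

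**Corollary 5.1.** *For fixed $s>0$, $1\le p\le2$ and $r\ge0$,*
$$\lim_{d\to\infty}d^s\sup\big\{|f_0(r)|:f\in\mathcal B^{\rm rad}_{s,p}(\mathbb R^d),\ \|f\|_{\mathcal B_{s,p}}\le1\big\}=(\pi^3/\lambda_p)^{s/2}e^{-\lambda_pr^2}.$$

*Proof.* The right side is the maximum of $|\varphi(r)|$ over the unit ball of $\mathcal N_{s,p}$, attained by a point mass at $\lambda_p$. Apply Theorem 5.1(i) to near maximizers multiplied by $d^s$, and Theorem 5.1(ii) to this point mass. □

## 6 Conclusion

For $d\ge2$, $s\ge0$ and $1\le p\le2$, the radial functions in $\mathcal B_{s,p}(\mathbb R^d)$ have $t_*$ derivatives in $L^2$ and decay like $|x|^{-\beta_*}$, and neither exponent can be raised. For fixed $s,p$ and large $d$, the best constants for all exponents up to these are given by $\Phi$ and $\Psi$, up to a power of $d$. For $s>0$, the slope $\Phi'(1)$ fixes the widest Gaussian unit that survives as $d\to\infty$. We have not determined the power of $d$ in Theorem 4.1, nor the corresponding constants for functions without symmetry.

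## References

[1] A.R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory **39** (1993), 930–945.

[2] Y. Cho and T. Ozawa, *Sobolev inequalities with symmetry*, Commun. Contemp. Math. **11** (2009), 355–365.

[3] R. Edwin, *Fourier inequalities and sign uncertainty II*, 2026, arXiv:2611.08224.

[4] D.V. Gorbachev, *Exact asymptotics of the multidimensional Nikolskii constant*, 2026, arXiv:2609.06240.

[5] Y. Liao and P. Ming, *Spectral Barron space for deep neural network approximation*, 2023, arXiv:2309.00788.

[6] Y. Liao, P. Ming, and H. Yu, *Sharp uniform approximation for spectral Barron functions by deep neural networks*, 2025, arXiv:2507.06789.

[7] Y. Meng and P. Ming, *A new function space from Barron class and application to neural network approximation*, Commun. Comput. Phys. (2022), doi:10.4208/cicp.OA-2022-0151.

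[8] A.Y. Olenko, *Upper bound on $\sqrt xJ_\nu(x)$ and its applications*, Integral Transforms Spec. Funct. **17** (2006), 455–467.

[9] OpenAI, *Ten advances in mathematics and theoretical computer science*, 2026.

[10] I.J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. of Math. **39** (1938), 811–841.

[11] W. Sickel and L. Skrzypczak, *Radial subspaces of Besov and Lizorkin–Triebel classes: extended Strauss lemma and compactness of embeddings*, J. Fourier Anal. Appl. **6** (2000), 639–662.

[12] E.M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

[13] E.M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, 1971.

[14] W.A. Strauss, *Existence of solitary waves in higher dimensions*, Commun. Math. Phys. **55** (1977), 149–162.
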